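# A dichotomy for the smoothed complexity of parameter estimation in linear non-Gaussian causal models under general confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear causal model on an acyclic directed mixed graph, non-Gaussianity can identify direct effects under arbitrary non-linear confounding. Tramontano, Drton and Etesami showed that generic identifiability of an effect can be decided in polynomial time. We ask when the effect itself can be computed from data in polynomial time. We consider error distributions with bounded moments whose cumulants are randomly perturbed by an inverse polynomial amount. The answer is governed by the *closure number*, the largest number of common siblings of two nodes that are not joined by a bidirected edge. If this number is bounded and a causal order is known, a polynomial-time algorithm recovers all bidirected edges and estimates every identifiable effect at rate $n^{-1/2}$. The constant is polynomial in the dimension and in natural condition numbers, with no restriction on degrees, depth or bows. Conversely, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator exists for a class of bidirected graphs that is closed under induced subgraphs and has unbounded closure number. This holds even if the graph is known, the errors are generic, and polynomially many observations suffice statistically.

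## 1. Introduction

Let $\mathcal G=(V,E_\to,E_\leftrightarrow)$ be an acyclic directed mixed graph (ADMG), and consider the equations

$$X_v=\sum_{w\to v\in E_\to}\lambda_{wv}X_w+\varepsilon_v,\qquad v\in V. \tag{1.1}$$

Errors joined by a bidirected edge may depend on each other in any way, and missing bidirected edges encode independence. Tramontano, Drton and Etesami (2024), henceforth TDE, characterized the generically identifiable effects $\lambda_{wv}$ by a criterion that can be checked with maximum flows. For estimation, they minimize a measure of dependence between residuals. They prove consistency of the global minimizer, but the objective is non-convex and they optimize it by a local method. It remained open whether identified effects can be computed efficiently.

**Example 1.1.** Suppose that $Y=\lambda^TZ+\varepsilon_Y$, where all $m$ treatments $Z_i$ are confounded with $Y$. Let $U$ be one further variable that is confounded with each $Z_i$ and independent of $\varepsilon_Y$. The criterion of TDE shows that $\lambda$ is generically identifiable for every $m$. It is the only vector $a$ for which $Y-a^TZ$ is independent of $U$. We will see that finding this vector is NP-hard under randomized reductions.

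In the example, two non-adjacent nodes have many common siblings. Our main result shows that, for classes of bidirected graphs closed under induced subgraphs, this is the only obstacle. Assuming $\mathrm{NP}\ne\mathrm{RP}$, such a class admits polynomial-time estimation for all directed parts if and only if the number of common siblings of non-adjacent nodes is bounded.

A running time bound needs a quantitative notion of genericity. We use smoothed analysis, in which the error distribution is arbitrary up to a small random perturbation. Both directions of the dichotomy hold in this one framework. In particular, the hard instances do not lie in the exceptional set that generic identifiability discards.

### 1.1. Related Work

For covariance-based identification, the half-trek criterion of Foygel, Draisma and Drton (2012) yields estimators that solve a sequence of linear systems. Mareis, Sturma and Drton (2026) develop inference for them. Errors can accumulate along this sequence, and Sankararaman, Louis and Goyal (2019, 2020) bound the accumulation for bow-free graphs under conditions such as diagonal dominance. Dörfler et al. (2024) show that it is hard to decide whether a given covariance matrix determines the parameters. Our lower bound concerns computing parameters that are known to be identifiable.

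In the non-Gaussian setting, the closest algorithm is that of Wang and Drton (2023). It learns bow-free graphs, including the causal order, and needs polynomially many tests if in-degrees are bounded. We borrow their idea of inserting previously recovered errors into higher-order moment equations. We assume a known order, but we allow bows and unbounded degrees and prove a polynomial sample bound. The methods of Schkoda, Robeva and Drton (2024) and Dai et al. (2026) allow bows under linear confounding. Estimation from independence of an instrument and a residual, as in Example 1.1, is studied by Saengkyongam et al. (2022).

Graphs with bounded closure number were introduced by Fox et al. (2020) as a model of triadic closure in social networks. Smoothed analysis is due to Spielman and Teng (2004) and was applied to moment methods by Bhaskara et al. (2014). We also use the standard combination of nets and small-ball estimates from random matrix theory, and density expansions of Gram–Charlier type.

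### 1.2. Organization of the Paper

Section 2 defines the estimation problem, and Section 3 states the dichotomy. Section 4 constructs the estimator. Section 5 proves hardness. Section 6 discusses limitations and open questions.

### 1.3. Notation

We number the nodes $V=[p]$ in a causal order. The directed and bidirected parts of $\mathcal G$ are $\mathcal G_D$ and $\mathcal G_B$. The words *adjacent* and *connected* always refer to $\mathcal G_B$. We write $\mathrm{pa}(v)$, $\mathrm{an}(v)$ and $\mathrm{sib}(v)$ for parents, ancestors and siblings, and put $\mathrm{Sib}(v)=\mathrm{sib}(v)\cup\{v\}$. A class of bidirected graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

The space $\mathbb R^{\mathcal G_D}$ consists of the matrices $\Lambda=(\lambda_{wv})$ supported on $E_\to$. With $B=(I-\Lambda)^{-T}$, equation (1.1) reads $X=B\varepsilon$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the largest absolute entry. A multi-index or monomial is *connected* if its support is. Algorithms read observations to polynomially many binary digits.

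## 2. Smoothed Models and Tractable Estimation

Let $\mathcal M(\mathcal G_B)$ be the set of distributions under which $\varepsilon_A$ is independent of $\varepsilon_{V\setminus \mathrm{Sib}(A)}$ for every connected set $A$. All joint cumulants with disconnected support then vanish. We write $\kappa_j$ for the vector of order-$j$ cumulants indexed by the connected multi-indices.

We recall two results of TDE. Their Assumption 1 says that $a^T\varepsilon$ and $b^T\varepsilon$ are independent only if the supports of $a$ and $b$ are disjoint and non-adjacent. Let

$$R_v=\{w\in \mathrm{an}(v):\mathrm{Sib}(w)\not\subseteq \mathrm{Sib}(v)\}.$$

By their Lemma 3.3, under Assumption 1 a matrix $\tilde\Lambda\in\mathbb R^{\mathcal G_D}$ is compatible with the distribution of $X$ exactly when $(\tilde\lambda-\lambda)_{\mathrm{pa}(v),v}^TB_{\mathrm{pa}(v),R_v}=0$ for all $v$. By their Theorem 5.6, the distributions with finite moments that violate Assumption 1 have $(\kappa_2,\dots,\kappa_{2p+2})$ in a Lebesgue null set.

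**Definition 2.1.** The effect $\lambda_{wv}$ has *strength* $\gamma>0$ if $\|x^TB_{\mathrm{pa}(v),R_v}\|\ge\gamma|x_w|$ for all $x\in\mathbb R^{\mathrm{pa}(v)}$.

Thus the effects identified by the equations of TDE are those that have some positive strength. The notion plays the role of instrument strength.

**Definition 2.2.** An *instance* consists of $\mathcal G$, a fixed $\Lambda\in\mathbb R^{\mathcal G_D}$, and a random element of $\mathcal M(\mathcal G_B)$. The error distribution is drawn once, and then $n$ independent copies of $X$ are observed. Let $k\ge3$, $K\ge\max(p,3)$ and $0<\sigma\le1$. The instance is *$(k,K,\sigma)$-regular* if the following hold.

- **(R1)** $\|\Lambda\|_\infty,\|B\|_\infty\le K$, and almost surely $\mathbb E[\varepsilon_v^{2k}]\le K^{2k}$ for all $v$.
- **(R2)** For $3\le j\le k$, every matrix $T$ with $m$ rows and $TT^T\succeq I_m$, every $y\in\mathbb R^m$ and every $t>0$,
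$$\mathbb P\big(\|T\kappa_j-y\|_\infty\le t\mid \kappa_2,\dots,\kappa_{j-1}\big)\le (t/\sigma)^m .$$

Success probabilities refer to both the draw of the distribution and the sample. Condition (R2) says that the cumulants are random at scale $\sigma$.

**Lemma 2.3.** *Suppose that, conditionally on variables that determine the lower-order cumulants, $\kappa_j=b+M\omega$. Here $b$ is fixed, $\omega$ is uniform on $[-1,1]^d$, and $M$ is a fixed $d\times d$ matrix with singular values at least $s$. Then (R2) holds at order $j$ with $\sigma=s/\sqrt d$.*

*Proof.* By the Cauchy–Binet formula, some $m\times m$ minor of $TM$ has absolute value at least $s^md^{-m/2}$. Condition on the coordinates of $\omega$ outside this minor and change variables. ∎

**Example 2.1.** Any $\varepsilon\in\mathcal M(\mathcal G_B)$ with $2k$ moments can be smoothed by adding small noise. For each connected $\alpha$ with $3\le|\alpha|\le k$, draw $\omega_\alpha$ independently and uniformly from $[-1,1]$. Let $W^\alpha$ vanish outside $\operatorname{supp}\alpha$ and have density proportional to $1+\omega_\alpha\prod_w L_{\alpha_w}(x_w)$ on $[-1,1]^{\operatorname{supp}\alpha}$, where the $L_i$ are Legendre polynomials.

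Every proper marginal of this density is uniform. Since $\alpha$ is connected, $W^\alpha\in\mathcal M(\mathcal G_B)$. Hence the independent sum $\varepsilon+\vartheta\sum_\alpha W^\alpha$, with $0<\vartheta\le1$, lies in $\mathcal M(\mathcal G_B)$. Its cumulant with index $\alpha$ is a positive constant times $\vartheta^{|\alpha|}\omega_\alpha$, plus a function of the $\omega$'s of lower order. By Lemma 2.3, (R2) holds with $\sigma$ of order $\vartheta^kp^{-k/2}$ for fixed $k$.

To separate computational from statistical difficulty, we use the dependence measure of Blum, Kiefer and Rosenblatt (1961),

$$\mu(A,A')=\sup_{b,b'}\big|\mathbb P(A\le b,A'\le b')-\mathbb P(A\le b)\mathbb P(A'\le b')\big|.$$

For $\tilde\varepsilon=(I-\tilde\Lambda)^TX$, let $\Delta(\tilde\Lambda)$ be the maximum of $\mu(\tilde\varepsilon_u,\tilde\varepsilon_v)$ over distinct non-adjacent $u,v$.

**Definition 2.4.** A regular instance has *margin* $\gamma\in(0,1]$ if all effects have strength $\gamma$ and, almost surely,
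$$\Delta(\tilde\Lambda)\ge\gamma\|\tilde\Lambda-\Lambda\|_\infty\quad\text{for all }\tilde\Lambda\in\mathbb R^{\mathcal G_D}\text{ with }\|\tilde\Lambda\|_\infty\le K.$$

With a margin, minimizing dependence as proposed by TDE is statistically easy for every graph.

**Lemma 2.5.** *If the margin is $\gamma$, a minimizer $\hat\Lambda$ of the empirical version $\hat\Delta$ over $\|\tilde\Lambda\|_\infty\le K$ satisfies $\mathbb E\|\hat\Lambda-\Lambda\|_\infty\le C\gamma^{-1}\sqrt{p/n}$, with $C$ absolute.*

*Proof.* Intersections of two half-spaces in $\mathbb R^p$ have VC dimension $O(p)$. Hence $\mathbb E\sup|\hat\Delta-\Delta|=O(\sqrt{p/n})$; see van der Vaart and Wellner (1996, §§2.6, 2.14). Since $\Delta(\Lambda)=0$, we have $\Delta(\hat\Lambda)\le2\sup|\hat\Delta-\Delta|$. ∎

**Definition 2.6.** A class $\mathcal B$ of bidirected graphs is *tractable* if there are an order $k$ and a randomized algorithm with the following property. On every $(k,K,\sigma)$-regular instance with margin $\gamma$ and $\mathcal G_B\in\mathcal B$, given $\mathcal G,K,\sigma,\gamma$ and $\delta\in(0,1)$, it achieves $\|\hat\Lambda-\Lambda\|_\infty\le\delta$ with probability at least $2/3$. Its time and sample size are polynomial in $K,1/\sigma,1/\gamma,1/\delta$.

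**Problem.** *Which hereditary classes of bidirected graphs are tractable?*

## 3. A Necessary and Sufficient Condition for Tractability

**Definition 3.1.** The *closure number* $\mathrm{cl}(\mathcal G_B)$ is the maximum of $|\mathrm{sib}(u)\cap\mathrm{sib}(v)|$ over distinct non-adjacent $u,v$. It is zero if there is no such pair.

Fox et al. (2020) call a graph $(c+1)$-closed when $\mathrm{cl}\le c$.

**Example 3.1.** The closure number is at most the maximum degree. It is at most one for forests and for graphs of girth at least five, and it is zero for disjoint unions of cliques. Suppose that $\mathcal G_B$ arises from latent source nodes, each observed node has at most $r$ latent parents, and any two latent nodes share at most $s$ children. Then $\mathrm{cl}(\mathcal G_B)\le r^2s$, however many children each latent node has.

**Theorem 3.2.** *Fix $c\ge1$ and put $k=8c+3$. There are a constant $C=C(c)$ and a deterministic algorithm with the following property. Its input is $\mathcal G_D$, $K$, $\sigma$ and $n\ge(K/\sigma)^C$ observations from a $(k,K,\sigma)$-regular instance with $\mathrm{cl}(\mathcal G_B)\le c$. It runs in time polynomial in $n$. With probability at least $1-1/K$, it returns $\mathcal G_B$ and a matrix $\hat\Lambda$ such that, for every $\gamma>0$ and every effect of strength $\gamma$,*
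$$|\hat\lambda_{wv}-\lambda_{wv}|\le\frac{(K/\sigma)^C}{\gamma\sqrt n}.$$

The theorem needs no margin, and other effects may be unidentifiable. If only a causal order is known, it applies with $\mathcal G_D$ equal to the complete DAG for that order. Increasing $K$ gives any desired confidence level.

**Theorem 3.3.** *Let $\mathcal B$ be hereditary with unbounded closure number, and let $k\ge3$. There is a family of $(k,K,\sigma)$-regular instances with margin $\gamma$ such that:*

1. *$\mathcal G_B\in\mathcal B$, and $K,1/\sigma,1/\gamma$ are bounded by a polynomial in $p$;*
2. *the errors satisfy Assumption 1 of TDE almost surely;*
3. *unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that is given $\mathcal G,K,\sigma,\gamma$ and runs in time polynomial in $p$ achieves $\|\hat\Lambda-\Lambda\|_\infty\le1/3$ with probability $2/3$ on all these instances.*

**Corollary 3.4.** *If $\mathrm{NP}\neq\mathrm{RP}$, a hereditary class of bidirected graphs is tractable if and only if its closure number is bounded.*

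*Proof.* For sufficiency, apply Theorem 3.2 with $n=\lceil(K/\sigma)^{2C}/(\gamma\delta)^2\rceil$. For necessity, apply Theorem 3.3 with the order $k$ of a hypothetical algorithm. ∎

## 4. A Polynomial-Time Estimator

The algorithm adds nodes in causal order and maintains estimates of the errors. When a node is added, a search over boundedly many scalars reduces the relevant polynomial equations to linear programs. This step loses accuracy. A Newton iteration then restores the accuracy, so that losses do not compound over the $p$ stages.

Throughout this section, $\mathrm{cl}(\mathcal G_B)\le c$, $k=8c+3$ and $Q=K/\sigma$. We write $a\lesssim b$ if $a\le Q^{C}b$ for a constant $C$ that depends only on $c$. In particular, $C$ does not depend on the stage or on the tolerances $\eta,\rho$ below. *Sufficiently small* means at most $Q^{-C}$ for a suitable such constant.

We regard $\varepsilon_1,\dots,\varepsilon_p$ as indeterminates and each $X_v$ as a linear form in them. Let $\kappa$ be the linear functional that maps a monomial $\varepsilon_{w_1}\cdots\varepsilon_{w_j}$ to the corresponding joint cumulant. For linear forms $a_1,\dots,a_j$, the number $\kappa(a_1\cdots a_j)$ is then their joint cumulant.

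Let $\mathcal D$ be the span of the disconnected monomials, on which $\kappa$ vanishes. Let $|P|_*$ be the Euclidean norm of the coefficients of the connected monomials of $P$. This is the distance from $P$ to $\mathcal D$.

A basis of $\operatorname{span}(\varepsilon_1,\dots,\varepsilon_j)$ is *balanced* if its transition matrix to the $\varepsilon$'s and the inverse matrix have entries $\lesssim1$. By (R1), the basis $X$ is balanced. For polynomials of degree at most $k$, coefficient norms in two balanced bases agree up to factors $\lesssim1$.

Condition (R1) also shows that cumulants of order at most $k$ are $\lesssim1$. By Chebyshev's inequality for the sample moments, with probability at least $1-1/(2K)$ all sample cumulants $\hat\kappa$ of $X$ up to order $k$ have error at most

$$\tau=Q^{C_0}n^{-1/2}, \tag{4.1}$$

for a constant $C_0$. We work on this event. The algorithm stores linear forms by their coefficients in $X$. All bases that it computes are unit lower triangular with respect to $X$, and hence with respect to $\varepsilon$.

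### 4.1. Valid Bases

Let $H_j$ be the subgraph of $\mathcal G_B$ induced by $[j]$. For $u\le j$, put

$$N_j(u)=\mathrm{Sib}(u)\cap[j],\qquad D_j(u)=\{w\le j:N_j(w)\subseteq N_j(u)\}.$$

We omit $j$ when it is fixed. Note that $u\in D(u)\subseteq N(u)$, and that $w\in D(u)$ implies $D(w)\subseteq D(u)$. If $z\notin N(u)$, the set $C(u,z)=N(u)\cap N(z)$ has at most $c$ elements. Moreover,

$$N(u)\setminus D(u)=\bigcup_{z\notin N(u)}C(u,z). \tag{4.2}$$

A basis $f=(f_1,\dots,f_j)$ is *valid* for $H_j$ if

$$f_u\in\varepsilon_u+\operatorname{span}\{\varepsilon_w:w\in D(u),\,w<u\}\quad\text{for all }u\le j.$$

These are the transformations that underlie Lemma 3.3 of TDE. Equip linear forms with the inner product in which $X_1,\dots,X_p$ are orthonormal. To *normalize* a basis $f$, subtract from each $f_u$ its orthogonal projection onto $\operatorname{span}\{f_w:w\in D(u),w<u\}$. Near a balanced basis, normalization has Lipschitz constant $\lesssim1$.

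**Lemma 4.1.** *Let $f$ be valid for $H_j$.*

1. *The disconnected monomials in $f_1,\dots,f_j$ span $\mathcal D\cap\mathbb R[\varepsilon_1,\dots,\varepsilon_j]$.*
2. *The normalization of $f$ is a valid basis $f^{(j)}$ that depends only on $\mathcal G_B$ and $\Lambda$.*
3. *The basis $f^{(j)}$ is balanced.*

*Proof.* (1) If $z\notin N(u)$, then $D(u)$ and $D(z)$ are disjoint and non-adjacent. Indeed, $w\in D(u)$, $w'\in D(z)$ and $w'\in N(w)$ would give $u\in N(w')\subseteq N(z)$. Therefore every disconnected monomial in $f$ expands into disconnected monomials in $\varepsilon$. Equality follows by comparing dimensions in each degree.

(2) By transitivity and triangularity, the $f_w$ with $w\in D(u)$, $w<u$, span the same space as the corresponding $\varepsilon_w$. So $f_u^{(j)}$ is the residual of $\varepsilon_u$ with respect to this space.

(3) Write $f=f^{(j)}$. Residuals do not increase norms, so

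$$\varepsilon_u=f_u+\sum_{w\in D(u),\,w<u}a_{uw}\varepsilon_w,\qquad |a_{uw}|\lesssim1. \tag{4.3}$$

It remains to bound the $f$-coordinates of $\varepsilon_u$. Call $u$ *minimal* if $N(w)=N(u)$ for all $w\in D(u)$. In this case the $f_w$, $w\in D(u)$, are the Gram–Schmidt vectors of the $\varepsilon_w$, $w\in D(u)$. They are orthogonal and have norms $\gtrsim1$, which gives the bound for minimal $u$.

If $u$ is not minimal, choose $w\in D(u)$ and $z\in N(u)\setminus N(w)$. Every $u'$ with $u\in D(u')$ lies in $C(w,z)$, so there are at most $c$ such nodes. Hence a chain of distinct non-minimal nodes with $u_{i+1}\in D(u_i)$ has at most $c$ terms. Substituting (4.3) for non-minimal nodes therefore ends after at most $c$ rounds, with coefficients $\lesssim1$. ∎

We will use the following consequence to bound $|P|_*$ from below:

> **(∗)** Let $P$ have degree at most $k$. Set $\varepsilon_{j+1}=\dots=\varepsilon_p=0$ in $P$ and expand the result in $f^{(j)}$. The coefficients of its connected monomials have norm $\lesssim|P|_*$.

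### 4.2. A Uniform Small-Ball Estimate

The next lemma converts small cumulants into small connected coefficients. It requires twice as many equations as unknowns.

**Lemma 4.2.** *Let $J\subseteq\{3,\dots,k\}$ be nonempty, $m\ge1$ and $d\le m|J|/2$. For $j\in J$ and $z\in[m]$, let $P_{j,z}(x)$ be a nonrandom homogeneous polynomial of degree $j$. Suppose that $x$ ranges over a box in $\mathbb R^d$ with sides $\lesssim1$, and that the coefficients are Lipschitz in $x$, for $\|\cdot\|_\infty$, with constant $\lesssim1$. Put*
$$s(x)=\min_{j\in J}\min_{\|y\|=1}\Big|\sum_z y_zP_{j,z}(x)\Big|_* .$$
*For each fixed, sufficiently small $\eta$, with probability at least $1-\eta^{1/7}$, every $x$ with $\max_{j,z}|\kappa(P_{j,z}(x))|\le\eta$ satisfies $s(x)\le\eta^{1/3}$.*

*Proof.* Divide the box into at most $(Q^C/\eta)^d$ nonrandom cells on which each $\kappa(P_{j,z}(x))$ varies by at most $\eta$. From each cell that meets $\{s>\eta^{1/3}\}$, select one point of this set. If the conclusion fails, all values at some selected point are at most $2\eta$ in absolute value.

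At a given selected point, apply (R2) successively for $j\in J$. The rows of $T$ are the connected coefficient vectors of the $P_{j,z}$, divided by $\eta^{1/3}$. This bounds the probability by $(2\eta^{2/3}/\sigma)^{m|J|}$. A union bound gives
$$\big(2Q^{C/2}\eta^{1/6}/\sigma\big)^{m|J|}\le\eta^{1/7}.\qquad∎$$

We apply this lemma at most $p^{O(c)}$ times, always to nonrandom families and at fixed, sufficiently small thresholds. All conclusions therefore hold together with probability at least $1-1/(2K)$. The statements below are made on this event.

### 4.3. Adding a Node

Fix $v\ge2$. In this subsection $f=f^{(v-1)}$, the sets $N,D,C$ refer to $H_{v-1}$, and $u,w,z$ range over $[v-1]$. Write $X_v=\varepsilon_v+\sum_{w}\theta_w^*f_w$, where $|\theta^*_w|\lesssim1$.

Fix $u$ and a set $Z\subseteq D(u)\setminus\{u\}$ with $|Z|\le c$. The set $Z$ is a guess for $D(u)\cap\mathrm{Sib}(v)$. Put $Y=D(u)\setminus Z$. For unknown coefficients $\theta,\beta$, define

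$$a=X_v-\sum_{w}\theta_wf_w,\qquad b_z=f_z+\sum_{w\in Z,\,w<z}\beta_{zw}f_w\quad(z\in Y).$$

The system $\mathcal S(u,Z)$ consists of the following equations, for $1\le i\le k-2$:

$$\kappa(a\,f_z\,b_u^i)=0\quad(z\notin N(u)), \tag{4.4}$$
$$\kappa(a\,b_z\,b_u^i)=0\quad(z\in Y). \tag{4.5}$$

**Lemma 4.3.** *If $u\notin\mathrm{Sib}(v)$ and $Z=D(u)\cap\mathrm{Sib}(v)$, then $|Z|\le c$ and $\mathcal S(u,Z)$ has a solution with entries $\lesssim1$.*

*Proof.* The nodes of $Z$ are common siblings of $u$ and $v$. Take $\theta=\theta^*$, so that $a=\varepsilon_v$. Choose $\beta$ so that no $b_z$ involves an $\varepsilon_w$ with $w\in Z$. For each $z$ this is a unit triangular system of size at most $c$, so its solution is $\lesssim1$.

Each $b_z$ is now supported on $Y$, which is not adjacent to $v$. This gives (4.5). For $z\notin N(u)$, the set $Y$ is also disjoint from and non-adjacent to $D(z)$, which gives (4.4). ∎

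From now on, restrict $(\theta,\beta)$ to a box with sides $\lesssim1$ that contains these solutions. An *$\eta$-solution* is a point of the box at which all left-hand sides have absolute value at most $\eta$.

**Lemma 4.4.** *Fix a sufficiently small $\eta$. For any $u$ and $Z$, if $(\theta,\beta)$ is an $\eta$-solution of $\mathcal S(u,Z)$, then:*

1. *$u\notin\mathrm{Sib}(v)$;*
2. *$|\theta_w-\theta_w^*|\lesssim\eta^{1/27}$ for all $w\in N(u)$;*
3. *the coefficient of $\varepsilon_w$ in $b_u$ has absolute value $\lesssim\eta^{1/27}$ for all $w\in\mathrm{Sib}(v)$.*

*Proof.* Put $x=\theta^*-\theta$ and $x_A=\sum_{w\in A}x_wf_w$, so that $a=\varepsilon_v+x_{[v-1]}$. Each $b_z$ is a combination of the $f_w$ with $w\in D(u)$.

*Step 1: coordinates in $N(u)\setminus D(u)$.* Fix $z\notin N(u)$. If $w\notin C(u,z)$, then $f_wf_zb_u^i\in\mathcal D$, because $w$ cannot connect $z$ to $D(u)$. Hence the left side of (4.4) equals
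$$\kappa\big((\varepsilon_v+x_{C(u,z)})f_zb_u^i\big).$$
This family has at most $2c$ parameters. For $w\in C(u,z)$, the monomial $f_wf_zf_u^i$ is connected and has coefficient $x_w$. Lemma 4.2 with $m=1$, together with (∗) and (4.2), gives
$$|x_w|\lesssim\eta^{1/3}\qquad(w\in N(u)\setminus D(u)).$$

*Step 2: coordinates in $D(u)$.* If $w\notin N(u)$, then $f_wb_zb_u^i\in\mathcal D$. By Step 1 and (4.5),
$$\big|\kappa\big((\varepsilon_v+x_{D(u)})b_zb_u^i\big)\big|\lesssim\eta^{1/3}\qquad(z\in Y).$$
With $m=|Y|\ge1$, this family has at most $m+c+cm\le m(k-2)/2$ parameters. So Lemma 4.2 applies, and it remains to bound $s$ from below.

Let $y\in\mathbb R^Y$ be a unit vector, and put $b=\sum_zy_zb_z$ and $R=x_{D(u)}b$. In $f$-coordinates, $\|b\|\ge1$. A product of two linear forms satisfies $\|R\|\ge\|x_{D(u)}\|\,\|b\|/\sqrt2$.

Setting $\varepsilon_v=0$ in the $y$-combination of the family leaves $Rb_u^i$. Its monomials divisible by $f_u^i$ are connected, since $D(u)\subseteq N(u)$. As a polynomial in $f_u$, the factor $b_u^i$ is monic of degree $i$. Thus $R$ is the quotient obtained when the sum of these terms is divided by $b_u^i$. The division takes at most three steps, so the terms have norm $\gtrsim\|R\|$. By (∗), $s\gtrsim\|x_{D(u)}\|$, and hence $\|x_{D(u)}\|\lesssim\eta^{1/9}$. This proves (2).

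*Step 3: the form $b_u$.* Equation (4.5) with $z=u$ now gives $|\kappa(\varepsilon_vb_u^{i+1})|\lesssim\eta^{1/9}$. This family has at most $c$ parameters, so $|\varepsilon_vb_u^{i+1}|_*\lesssim\eta^{1/27}$ for some $i$.

Write $b_u=\sum_{w\in D(u)}t_w\varepsilon_w$, where $t_u=1$. If $u\in\mathrm{Sib}(v)$, then $\varepsilon_v\varepsilon_u^{i+1}$ is connected and has coefficient one, a contradiction. This proves (1). For $w\in D(u)\cap\mathrm{Sib}(v)$, the connected monomial $\varepsilon_v\varepsilon_w\varepsilon_u^i$ has coefficient $(i+1)t_w$. This proves (3). ∎

**Lemma 4.5.** *Let $\eta$ be as in Lemma 4.4. Suppose that $H_{v-1}$ and a basis $\hat f$ within distance $\rho$ of $f^{(v-1)}$ are known, and that $(\rho+\tau)/\eta$ is sufficiently small. Then $H_v$ and a basis within distance $\lesssim\eta^{1/27}$ of $f^{(v)}$ can be computed by solving $(Q/\eta)^{O_c(1)}$ linear programs of polynomial size.*

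*Proof.* Consider $\mathcal S(u,Z)$ and introduce the numbers
$$\nu_{wi}=\kappa(af_wb_u^i),\qquad w\in Z,\ 1\le i\le k-2.$$
Equation (4.5) becomes
$$\kappa(af_zb_u^i)+\sum_{w\in Z,\,w<z}\beta_{zw}\nu_{wi}=0 .$$
Fix $\nu$ and the coefficients $\beta_{uw}$ of $b_u$. These are at most $c(k-1)$ numbers. Then the displayed equations and (4.4) are linear in all remaining unknowns.

Enumerate the fixed numbers on a grid. At each grid point, solve the linear system over the box with tolerance $\eta Q^{-C}$, using $\hat f$ and $\hat\kappa$. These substitutions change each expression by $\lesssim\rho+\tau$. For large $C$, every feasible point is an $\eta$-solution of the exact system. If the mesh is $\eta Q^{-C'}$ with $C'$ large, an exact solution makes at least one program feasible.

Run this search for all $u$ and $Z$. By Lemmas 4.3 and 4.4, the nodes $u$ for which some search succeeds form exactly the set $A=[v-1]\setminus\mathrm{Sib}(v)$. This determines $H_v$.

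For each $u\in A$, keep a solution for the correct set $Z=D(u)\setminus A$. Let $R=\bigcup_{u\in A}N(u)$. For $w\in R$, take $\theta_w$ from the solution of any $u\in A$ with $w\in N(u)$. Define
$$g_u=b_u\ \ (u\in A),\qquad g_u=f_u\ \ (u\notin A),\qquad g_v=X_v-\sum_{w\in R}\theta_wf_w .$$
The forms indexed by $A$ change only by bounded multiples of forms that stay unchanged. Hence $g$ is balanced.

For $u\in A$ we have $D_v(u)=D(u)\setminus\mathrm{Sib}(v)$, and for $u\notin A$ we have $D_v(u)\supseteq D(u)$. Also $D_v(v)\cap[v-1]=[v-1]\setminus R$, and this set contains $D(w)$ whenever it contains $w$. By Lemma 4.4, $g$ is therefore within distance $\lesssim\eta^{1/27}$ of a valid basis for $H_v$. Form $g$ with $\hat f$ in place of $f$ and normalize it. ∎

### 4.4. Restoring the Accuracy

Now fix $j$, write $f=f^{(j)}$, and let $N,D,C$ refer to $H_j$. For a basis $g$, let $\Phi(g)$ be the vector of all $\kappa(g_yg_zg_u^i)$ with

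$$y\notin N(u),\qquad z\notin N(u)\ \text{ or }\ z\in D(u),\qquad 2\le i\le k-2.$$

These index sets are disconnected, so $\Phi$ vanishes at every valid basis. For a matrix $E$, put $E_y=\sum_wE_{yw}f_w$. The derivative $\mathcal J$ of $E\mapsto\Phi((I+E)f)$ at zero has entries

$$\kappa\big(E_yf_zf_u^i+f_yE_zf_u^i+i\,f_yf_zE_uf_u^{i-1}\big). \tag{4.6}$$

Let $\mathcal E$ be the space of strictly lower triangular matrices with $E_{yw}=0$ whenever $w\in D(y)$.

**Lemma 4.6.** *For all $E\in\mathcal E$, we have $\|E\|_\infty\lesssim\|\mathcal J(E)\|_\infty$.*

*Proof.* Fix a sufficiently small $\eta_1=Q^{-C}$. By homogeneity, it suffices to rule out $\|E\|_\infty=1$ with $\|\mathcal J(E)\|_\infty\le\eta_1$.

First take $y,z\notin N(u)$. Modulo $\mathcal D$, the polynomial in (4.6) involves only the entries of $E_y$ on $C(u,z)$, of $E_z$ on $C(u,y)$, and of $E_u$ on $C(u,y)\cup C(u,z)$. For the last term we use $i\ge2$. There are at most $4c$ parameters and $k-3=8c$ orders.

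For $w\in C(u,z)$, the connected monomial $f_wf_zf_u^i$ has coefficient $E_{yw}$ if $y\ne z$, and $2E_{yw}$ if $y=z$. The third term does not contribute, because it has two factors outside $N(u)$. Lemma 4.2, (∗) and (4.2) give

$$|E_{yw}|\lesssim\eta_1^{1/3}\quad\text{whenever }y\notin N(u)\text{ and }w\in N(u)\setminus D(u)\text{ for some }u. \tag{4.7}$$

Next take $y\notin N(u)$ and $z\in D(u)$. Modulo $\mathcal D$, the last two terms of (4.6) involve only $E_{zw}$ and $E_{uw}$ with $w\in C(u,y)$. Such a node $w$ lies in $N(y)\setminus D(y)$, and $z,u\notin N(y)$. So (4.7) bounds these entries. In the first term, indices $w\notin N(u)$ contribute elements of $\mathcal D$, and (4.7) covers $w\in N(u)\setminus D(u)$. For $x=\sum_{w\in D(u)}E_{yw}f_w$, we conclude that
$$|\kappa(xf_zf_u^i)|\lesssim\eta_1^{1/3}\qquad(z\in D(u)).$$

All monomials in this family are connected. The bound for a product of two linear forms and (∗) give $s\gtrsim\|x\|$. Lemma 4.2 with $d=m=|D(u)|$ yields $\|x\|\lesssim\eta_1^{1/9}$.

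If $w\notin D(y)$, there is a node $u\in N(w)\setminus N(y)$. Hence the two bounds cover every entry of $E$ that may be nonzero. Thus $1\lesssim\eta_1^{1/9}$, which is false for large $C$. ∎

**Lemma 4.7.** *There is $Q_1=Q^{C_1}$ with the following property. Given $H_j$ and a basis $\hat f$ within distance $\rho$ of $f^{(j)}$, where $\rho,\tau\le1/Q_1$, one linear program and one normalization produce a basis within distance $Q_1(\rho^2+\tau)$ of $f^{(j)}$.*

*Proof.* Let $\hat\Phi$ be the sample version of $\Phi$, and let $\hat{\mathcal J}$ be the derivative of $E\mapsto\hat\Phi((I+E)\hat f)$ at zero. Let $\hat E$ minimize $\|\hat\Phi(\hat f)+\hat{\mathcal J}(E)\|_\infty$ over $\mathcal E$.

Write $f=(I+E^0+E^1)\hat f$, where $E^1\in\mathcal E$ and $E^0$ is strictly lower triangular and supported on the pairs $(y,w)$ with $w\in D(y)$. Both matrices have norm $\lesssim\rho$. The basis $(I-E^0)f$ is valid and balanced, and its distance from $(I+E^1)\hat f$ is $\lesssim\rho^2$. By Taylor expansion, the objective at $E^1$ is $\lesssim\rho^2+\tau$. Hence
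$$\|\hat{\mathcal J}(\hat E-E^1)\|_\infty\lesssim\rho^2+\tau.$$

Since $\|\hat{\mathcal J}-\mathcal J\|\lesssim\rho+\tau$, Lemma 4.6 also holds for $\hat{\mathcal J}$ if $C_1$ is large. Thus $(I+\hat E)\hat f$ is within distance $\lesssim\rho^2+\tau$ of $(I-E^0)f$. Normalization maps the latter basis to $f$. ∎

### 4.5. Proof of Theorem 3.2

Choose $Q_1$ as in Lemma 4.7. Then choose $\eta$, a fixed power of $1/Q$, so that the output error in Lemma 4.5 is at most $1/(2Q_1)$. Finally take $n\ge Q^C$ so large that $\tau\le1/(4Q_1^2)$ and that Lemma 4.5 applies with $\rho=3Q_1\tau$.

We claim that after stage $j$ the algorithm knows $H_j$ and a basis within distance $3Q_1\tau$ of $f^{(j)}$. At stage one, $f_1=X_1$. To pass to the next stage, apply Lemma 4.5 and then iterate Lemma 4.7. Each iteration replaces an error bound $\rho\le1/(2Q_1)$ by $\rho/2+Q_1\tau$. After $\lceil\log_2(1/\tau)\rceil$ iterations, the claim holds again. Rounding the observations and iterates to $O_c(\log n)$ binary places can be absorbed in $\tau$. The total time is therefore polynomial in $n$.

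At the end we know $\mathcal G_B=H_p$ and a basis $\hat f$ within distance $\lesssim\tau$ of $f=f^{(p)}$. For each $v$, expand $X_v-\sum_{w\in\mathrm{pa}(v)}\tilde\lambda_{wv}X_w$ in $\hat f$. Choose $\hat\lambda_{\mathrm{pa}(v),v}\in[-K,K]^{\mathrm{pa}(v)}$ to minimize the largest absolute coordinate outside $D_p(v)$. This is a linear program.

The true coefficients give $\varepsilon_v$, which lies in
$$L_v=\operatorname{span}\{\varepsilon_w:w\in D_p(v)\}=\operatorname{span}\{f_w:w\in D_p(v)\}.$$
So the optimal value is $\lesssim\tau$. With $x=(\hat\lambda-\lambda)_{\mathrm{pa}(v),v}$, the form $\sum_wx_wX_w$ is then within distance $\lesssim\tau$ of $L_v$. Since $R_v\cap D_p(v)=\emptyset$, we get $\|x^TB_{\mathrm{pa}(v),R_v}\|\lesssim\tau$. Definition 2.1 and (4.1) finish the proof. ∎

## 5. Hardness for Unbounded Closure Number

We encode a Boolean formula in a distribution whose vector of causal effects is the satisfying assignment. The smoothing must preserve an independence that depends on this unknown assignment. We show that polynomially many observations depend on that constraint, up to small error, through only boundedly many numbers. The reduction can enumerate these numbers.

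### 5.1. The Instances

Consider bidirected graphs on $z_1,\dots,z_m,u,y$ in which $u$ and $y$ are non-adjacent and are both adjacent to every $z_i$. By Ramsey's theorem, for each $m$ the class $\mathcal B$ contains such a graph in which the $z_i$ form an independent set or a clique. One of these two types occurs for infinitely many $m$, and hence for all $m$ by heredity. Fix that type and add the edges $z_i\to y$. Write $X=(Z,U,Y)$ and $p=m+2$.

Here $R_y=\{z_1,\dots,z_m\}$ and $B_{\mathrm{pa}(y),R_y}=I$, so all effects have strength one. The Markov property requires that $U$ be independent of $\varepsilon_y$. For the first type it also requires that the $Z_i$ be mutually independent. There are no other constraints.

Take a formula in conjunctive normal form with $m$ variables, distinct clauses of at most three literals, and a unique satisfying assignment $x\in\{0,1\}^m$. Set $\lambda_{z_iy}=x_i$.

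Let $q_1,\dots,q_L$ be the polynomials $a_i(1-a_i)$ together with one polynomial per clause. The latter is the product of $1-a_i$ over the positive literals and $a_i$ over the negative literals. Then $L=O(m^3)$, all $q_l$ vanish at $x$, and

$$\max_l|q_l(a)|\ge\min\{1/8,\ \|a-x\|_\infty/2\}\qquad(a\in\mathbb R^m). \tag{5.1}$$

To see this, round $a$ to a nearest Boolean vector. If the result is $x$, use the polynomials $a_i(1-a_i)$. Otherwise use a violated clause.

We attach variables $t=(t_1,\dots,t_m)$, $r$ and $s$ to $Z$, $U$ and $Y$. Let $P_l(t,s)=s^3q_l(-t/s)$. This is a cubic form whose coefficients have absolute sum at most $8$.

Let $\varphi_1(b)=1/(4\cosh^2(b/2))$ be the logistic density and $\varphi$ its $p$-fold product. On the complex unit circle around a real point $b$, we have $|\varphi_1|\le e\cos^{-2}(1/2)\,\varphi_1(b)\le4\varphi_1(b)$. Cauchy's estimate gives

$$|\partial^\alpha\varphi|\le4^{|\alpha|}\alpha!\,\varphi. \tag{5.2}$$

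Divide $\mathbb R$ into $2L$ consecutive intervals of equal logistic probability. Let $g_l$ equal $1$ on interval $2l-1$, equal $-1$ on interval $2l$, and vanish elsewhere.

Next we define the smoothing, at a scale $0<\vartheta\le1/(128p^3)$ to be chosen below. For every connected $\alpha$ with $|\alpha|\ge2$, draw $\omega_\alpha$ independently and uniformly from $[-1,1]$, and form the term
$$\vartheta^{|\alpha|}\omega_\alpha\,(t,r,s)^\alpha/\alpha!.$$
Let $\zeta_w$ be the sum of the terms with support $\{w\}$, and let $\xi$ be the sum of those with larger support. Put

$$\xi'(r,s)=\xi(-sx,0,s)-\xi(-sx,r,s),\qquad F=(1+\xi+\xi')\prod_{w\in V}(1+\zeta_w).$$

Every monomial of $\xi$ contains some $t_i$. Hence $\xi'$ contains only monomials $r^is^j$ with $i,j\ge1$. The density of $X$ is

$$h=F(-\partial)\varphi+2^{-14}\sum_{l=1}^Lg_l(u)\,P_l(-\partial_z,-\partial_y)\varphi. \tag{5.3}$$

Let $h_0$ be the same expression with $F=1$.

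**Lemma 5.1.** *Both $h$ and $h_0$ are probability densities between $\varphi/2$ and $3\varphi/2$, and $|h-h_0|\le16p^2\vartheta\varphi$. Under either density, $\varepsilon=(Z,U,Y-x^TZ)$ has its distribution in $\mathcal M(\mathcal G_B)$.*

*Proof.* Call a power series *$b$-bounded* if its coefficient with index $\alpha$ is at most $b^{|\alpha|}/\alpha!$ in absolute value, for all $\alpha$. Comparison with exponential series shows that $\prod_w(1+\zeta_w)$ is $\vartheta$-bounded and that $1+\xi+\xi'$ is $p\vartheta$-bounded. So $F$ is $2p\vartheta$-bounded. By (5.2), its homogeneous part $F_j$ of degree $j$ satisfies

$$|F_j(-\partial)\varphi|\le(8p^2\vartheta)^j\varphi\le(16p)^{-j}\varphi. \tag{5.4}$$

Summing gives $|h-h_0|\le16p^2\vartheta\varphi\le\varphi/4$. The $g_l$ have disjoint supports, so (5.2) bounds the last term of (5.3) by $\varphi/4$ as well. All derivative terms integrate to zero. This proves the first sentence.

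The Fourier transform of $F(-\partial)\varphi$ is $F(\mathrm it,\mathrm ir,\mathrm is)\hat\varphi(t,r,s)$. The joint distribution of $U$ and $Y-x^TZ$ is determined by its restriction to $t=-sx$. On this plane, $1+\xi+\xi'$ does not depend on $r$, so the transform factorizes into a function of $r$ and a function of $s$. The last term of (5.3) contributes nothing there, because $P_l(-sx,s)=s^3q_l(x)=0$. Hence $U$ and $Y-x^TZ$ are independent.

If the $z_i$ form an independent set, then $\xi$ and $\xi'$ vanish at $r=s=0$. Also $\int g_l\varphi_1=0$. So the characteristic function of $Z$ is a product over its coordinates. ∎

**Lemma 5.2.** *The instance is $(k,K,\sigma)$-regular with $K=C_kp$ and $\sigma=\vartheta^k/(k!\,p^{2k})$, where $C_k$ depends only on $k$. Assumption 1 holds almost surely.*

*Proof.* Condition (R1) follows from $h\le3\varphi/2$.

Fix any $j\ge2$ and let $\kappa_j^X$ be the vector of cumulants of $X$ with connected indices of order $j$. The series $\xi'$ has no connected monomials. By (5.3), the entry of $\kappa_j^X$ with index $\alpha$ is therefore $\vartheta^j\omega_\alpha$ plus a function of the $\omega$'s of lower order.

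On the other hand, $X=B\varepsilon$ and the disconnected cumulants of $\varepsilon$ vanish. Hence $\kappa^X_j=M_j\kappa_j$ for a fixed square matrix $M_j$. It has dimension at most $p^j$ and entries at most $j!$. It is invertible because $\kappa_j^X$ has a density. The singular values of $\vartheta^jM_j^{-1}$ are at least $\vartheta^j/(j!\,p^j)$, and Lemma 2.3 gives (R2).

The same representation shows that $(\kappa_2,\dots,\kappa_{2p+2})$ has a joint density. All moments are finite, so Theorem 5.6 of TDE gives the last claim. ∎

**Lemma 5.3.** *Let $\gamma_0=2^{-20}L^{-1}K^{-1}(11K\sqrt p)^{-3}$. If $\vartheta\le\gamma_0/(128p^3)$, the instance has margin $\gamma_0/2$.*

*Proof.* Fix $a\in[-K,K]^m$ and put $A=Y-a^TZ$. Let $\psi$ be the density of $A$ under $\varphi$.

We first work under $h_0$. Since $P_l(-sa,s)=s^3q_l(a)$ and $\int g_lg_{l'}\varphi_1=\mathbf 1\{l=l'\}/L$, Fourier inversion gives
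$$\operatorname{Cov}_{h_0}\big(g_l(U),\mathbf 1\{A\le b\}\big)=-2^{-14}L^{-1}q_l(a)\,\psi''(b).$$
The function $g_l$ is a combination of indicators of half-lines with total absolute weight $4$. So this covariance is at most $4\mu_{h_0}(A,U)$ in absolute value.

The density $\psi$ has standard deviation at most $2K\sqrt p$. By Chebyshev's inequality, its maximum $M$ is at least $1/(11K\sqrt p)$. With $S=\sup|\psi''|$, we have $\psi\ge M/2$ within distance $\sqrt{M/S}$ of a maximizer. Integration gives $S\ge M^3$. By (5.1), $\max_l|q_l(a)|\ge\|a-x\|_\infty/(16K)$. Therefore

$$\mu_{h_0}(A,U)\ge\gamma_0\|a-x\|_\infty. \tag{5.5}$$

To pass to $h$, define for a function $e$
$$I_e(b,b')=\int\big(\mathbf 1\{y-a^Tz\le b\}-\mathbf 1\{y-x^Tz\le b\}\big)\mathbf 1\{u\le b'\}\,e .$$
If $|e|\le d\varphi$, integrating first in $y$ gives $|I_e|\le dp\|a-x\|_\infty$. For $e\in\{h,h_0\}$, independence of $U$ and $Y-x^TZ$ shows that
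$$\mathbb P_e(A\le b,U\le b')-\mathbb P_e(A\le b)\mathbb P_e(U\le b')=I_e(b,b')-I_e(b,\infty)\,\mathbb P_e(U\le b').$$
By Lemma 5.1, the right-hand sides for $h$ and $h_0$ differ by at most $64p^3\vartheta\|a-x\|_\infty$. Together with (5.5), this gives $\mu_h(A,U)\ge\gamma_0\|a-x\|_\infty/2$. ∎

### 5.2. Proof of Theorem 3.3

Let $\vartheta$ be the largest power of two allowed by Lemma 5.3. This choice is possible because $K$ does not depend on $\vartheta$. Lemmas 5.1–5.3 prove claims (1) and (2).

Suppose that an algorithm as in claim (3) exists, and let $n=p^{O(1)}$ bound its running time and sample size. By (5.4), there is a constant $J$ such that deleting all terms of $F$ of degree above $J$ changes $h$ by at most $\varphi/(20n)$.

The truncated density is determined by the formula, polynomially many of the $\omega_\alpha$, and the coefficients of $r^is^j$ in $\xi'$ with $i+j\le J$. **It depends on $x$ only through these last coefficients, of which there are at most $J^2$.** The coefficient of $r^is^j$ is bounded in absolute value by $(p\vartheta)^{i+j}/(i!\,j!)$.

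Given a formula with at most one satisfying assignment, proceed as follows.

1. Draw the $\omega_\alpha$ with $|\alpha|\le J$.
2. Enumerate the unknown coefficients, within their bounds, on a grid. Choose an inverse polynomial mesh such that rounding them changes the density by at most $\varphi/(20n)$.
3. For each grid point, draw $n$ observations from the truncated density and run the algorithm for at most $n$ steps. Round its output to a Boolean vector, and accept if that vector satisfies the formula.

The grid has polynomial size because $J$ is constant. The bounds in the proof of Lemma 5.1 hold at every grid point, whether or not the formula is satisfiable. So each candidate is a density between $\varphi/2$ and $3\varphi/2$. Its ratio to $\varphi$ can be evaluated in polynomial time, since $\varphi_1^{(j)}/\varphi_1$ is a polynomial in the logistic distribution function. Rejection sampling therefore produces the digits read by the algorithm in polynomial time, up to negligible error in total variation.

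An unsatisfiable formula is never accepted. If the formula has the unique solution $x$, consider the grid point nearest to the true coefficients. Its sample is within total variation distance $1/10$ of a sample from $h$. The rounded output is then $x$ with probability greater than $1/2$.

We have obtained a randomized polynomial-time algorithm with one-sided error for formulas with at most one satisfying assignment. The theorem of Valiant and Vazirani (1986) says that such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. The restriction to clauses of length at most three is harmless, since the standard gate-by-gate reduction preserves the number of solutions. ∎

## 6. Conclusions

For smoothed error distributions and hereditary classes of bidirected graphs, and assuming $\mathrm{NP}\ne\mathrm{RP}$, the closure number decides whether identifiable direct effects can be computed efficiently. If it is bounded, cumulants of bounded order give a polynomial-time estimator with polynomial sample complexity. If it is unbounded, there are generic instances that minimum-dependence estimation solves with polynomially many observations and that no polynomial-time method solves. Three questions remain open.

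**Unknown Order.** Theorem 3.2 learns the bidirected graph but requires a causal order. We do not know whether bounded closure number also permits polynomial-time causal discovery without it, or with feedback loops.

**Individual Graphs.** The dichotomy concerns hereditary classes with unrestricted directed parts. A particular graph with large closure number may still be easy, for example because it supplies enough conventional instruments. A finer criterion would have to involve both edge types.

**Practical Algorithms.** The exponent $C(c)$ is large and has not been optimized, so Theorem 3.2 is a complexity result rather than a practical recommendation. It would be useful to know whether running time $f(c)\,p^{O(1)}$ is attainable for well-conditioned instances.
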